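\documentclass[onecolumn]{IEEEtran}

\usepackage{amssymb,amsthm,mathtools,cite}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem*{definition}{Definition}

\title{Distributed Gradient Descent: Convergence to Saddle Sets and the Exact Step-Size Threshold on Periodic Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The paper asks when distributed gradient descent (DGD), with exact gradients and step sizes of order $k^{-\tau}$, stays away from strict saddle points. We answer this for every doubly stochastic, time-periodic network that achieves consensus, directed or not. The answer depends on one quantity $m\in\{1,2,\ldots,\infty\}$, computed from the mixing matrices. If $1/(m+1)<\tau\le 1$, then for all real-analytic objectives every bounded run converges. If the steps are also small relative to the curvature, the limit is a strict saddle only for a null set of initial states. If $0<\tau\le 1/(m+1)$, there are coercive polynomial objectives for which every run started in a prescribed bounded set is attracted to a circle of strict saddles, although every critical point is a strict saddle or a global minimizer. The threshold is $0$ for a fixed symmetric mixing matrix, $1/3$ for federated averaging with at least two local steps, and $1/2$ for every fixed nonsymmetric matrix and for round-robin gossip among three agents.
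\end{abstract}

\section{Introduction}
Consider $N\ge2$ agents, where agent $n$ knows a smooth and possibly nonconvex function $f_n:\R^d\to\R$. The agents wish to minimize
\[
f(\theta):=\frac1N\sum_{n=1}^N f_n(\theta)
\]
by exchanging estimates over a network. The basic method for doing so is distributed gradient descent,
\begin{equation}\label{eq:dgd}
x_n(k+1)=\sum_{\ell=1}^N [W_k]_{n\ell}\,x_\ell(k)-\alpha_k\sum_{\ell=1}^N [V_k]_{n\ell}\,\nabla f_\ell(x_\ell(k)),\qquad k\ge0,
\end{equation}
where $W_k$ and $V_k$ are mixing matrices and $\alpha_k\to0$. The choice $V_k=I$ is the iteration of Nedi\'c and Ozdaglar \cite{NO}, and $V_k=W_k$ is diffusion \cite{CS}. Federated averaging \cite{McM} with $B$ local steps, full gradients and full participation is the case $V_k=W_k$ in which $W_k$ is exact averaging at every $B$th step and the identity otherwise. We call a solution of \eqref{eq:dgd} a \emph{run}. A \emph{strict saddle} is a critical point of $f$ at which $\nabla^2f$ has a negative eigenvalue.

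One would like to know that a typical run finds a local minimum. Centralized gradient descent converges to a strict saddle only from a null set of initial points \cite{Lee}. This remains true for non-isolated saddles \cite{PP} and vanishing step sizes \cite{MB}. Swenson, Murray, Poor and Kar \cite{SMPK} proved a stable-manifold theorem for continuous-time DGD at a nondegenerate saddle, on a fixed undirected graph, and later showed that the manifold is smooth and has measure zero \cite{SMPK2}. Second-order guarantees are also known for constant step sizes \cite{DSK} and in the presence of noise \cite{TT,SMPK3}.

A stable-manifold theorem controls the runs that converge to a saddle \emph{point}. To conclude that DGD finds local minima, one must also know that runs converge. For a fixed symmetric matrix, Zeng and Yin \cite{ZY} obtained consensus and stationarity results with diminishing steps. Qiu, Ma, Li and Milzarek \cite{QMLM} proved convergence of the iterates in that setting under a \L ojasiewicz inequality, for $\alpha_k\propto k^{-\tau}$ with $\tau>1/2$, and gave a corresponding result for federated averaging.

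As $\alpha_k\to0$ the agents follow the centralized gradient flow more and more closely. One might therefore expect saddle avoidance to hold on any network that achieves consensus. We show that this is false, and we determine exactly when it holds for periodic networks and power-law step sizes. To each network we attach an \emph{order} $m$. For analytic objectives and $\tau>1/(m+1)$, bounded runs converge, and with small steps they typically avoid strict saddles (Theorem \ref{thm:pos}). For $\tau\le1/(m+1)$, a circle of strict saddles of a polynomial can attract an open set of runs (Theorem \ref{thm:neg}). In particular, the classical step size $1/\sqrt k$ can fail on \emph{every} fixed network with a nonsymmetric doubly stochastic matrix. It can also fail on a network that is undirected at every instant.

The mechanism is as follows. Disagreement among the agents adds a small drift to their common motion. This drift is a gradient up to a remainder of size $\alpha_k^{m+1}$ per step. If $\sum_k\alpha_k^{m+1}=\infty$, the remainder can carry the agents around a circle of saddles forever. A direction that is unstable on one arc can be strongly stable on another, and the net effect is attraction.

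Several ingredients have antecedents. Backward error analysis shows that the first correction term of federated averaging is a gradient \cite{LKM}, whereas its full update need not be one \cite{CR}. The use of rooted trees to decide whether a series derives from a potential, and of one polynomial per tree to test this, comes from geometric integration \cite{CSS,HLW}. So does the use of palindromic schedules to cancel a leading error term. Stabilization by alternating between unstable modes is classical in switched systems \cite{Lib}.

\subsection{Main Results}
\subsubsection{Assumptions}
Our first hypothesis concerns the network, and requires only that the agents reach consensus when there are no gradients.
\begin{assumption}\label{a:net}
The matrices $W_k,V_k$ are doubly stochastic and periodic in $k$ with period $B\ge1$. The restriction of $W_{B-1}\cdots W_0$ to $\ones^\perp$ has spectral radius less than one.
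\end{assumption}
The other two concern the step sizes and the objectives.
\begin{assumption}\label{a:step}
$\alpha_k=a(k+1)^{-\tau}$, where $a>0$ and $0<\tau\le1$.
\end{assumption}
\begin{assumption}\label{a:an}
Each $f_n$ is real analytic on $\R^d$.
\end{assumption}

To define the order, consider real functions $\varphi(n,k)$ of an agent $n$ and a time $k\in\Z/B\Z$. Write $\varphi_k=\varphi(\cdot,k)\in\R^N$, and let $\av{\varphi}$ be the average of all $NB$ values. The \emph{response} $\psi=G\varphi$ of the network to $\varphi$ is the unique periodic solution of
\begin{equation}\label{eq:G}
\psi_{k+1}=W_k\psi_k+V_k\varphi_k-\av{\varphi}\ones,\qquad \av{\psi}=0.
\end{equation}
With products taken pointwise, the asymmetry of $G$ is measured by
\[
\Omega(\varphi,\psi):=\av{\varphi\,G\psi}-\av{\psi\,G\varphi}.
\]

\begin{definition}[Order of a Network]
A \emph{pattern of degree $0$} is a function $c(n)$ of the agent alone. If $c$ is such a function and $\varphi_1,\ldots,\varphi_r$ are patterns of degrees $j_1,\ldots,j_r$, then $c\cdot(G\varphi_1)\cdots(G\varphi_r)$ is a \emph{pattern of degree} $\sum_i(j_i+1)$. The \emph{order} $m$ is the least value of $j+j'+1$ for which there are patterns $\varphi,\varphi'$ of degrees $j,j'$ with $\Omega(\varphi,\varphi')\ne0$. If there are none, then $m=\infty$ and $1/(m+1):=0$.
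\end{definition}

The order depends only on the mixing matrices. Whether $m\le j$ can be decided by finite linear algebra, since it suffices to take each $c$ to be the indicator of one agent.

\subsubsection{Main Results}
A run \emph{stays in} $K\subset\R^d$ if $x_n(k)\in K$ for all $n$ and $k$. We begin with the positive result.

\begin{theorem}\label{thm:pos}
Let Assumptions \ref{a:net}--\ref{a:an} hold.
\begin{itemize}
\item[(i)] If $\tau>1/(m+1)$, then for every bounded run there is a critical point $\theta^\star$ of $f$ such that $x_n(k)\to\theta^\star$ for all $n$.
\item[(ii)] There is $c_0>0$, depending only on the network, with the following property for every $\tau\in(0,1]$. Let $K$ be a closed convex set such that
\begin{equation}\label{eq:small}
a\|\nabla^2f_n\|\le c_0\quad\text{on }K,\qquad n=1,\ldots,N.
\end{equation}
Then the initial states whose runs stay in $K$ and converge to a strict saddle form a null set in $\R^{Nd}$. The same holds in $\R^d$ if all agents start from a common point.
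\end{itemize}
\end{theorem}

The next theorem is the principal result. It shows that the threshold is exact for every network, and that what is lost below it is saddle avoidance itself.

\begin{theorem}\label{thm:neg}
Let Assumptions \ref{a:net}--\ref{a:step} hold with $\tau\le1/(m+1)$. Let $d=m+5$, let $c_0>0$, and let $\mathcal X\subset\R^{Nd}$ be bounded. There are coercive polynomials $f_1,\ldots,f_N$, a closed ball $K$ satisfying \eqref{eq:small}, and a circle $\Sigma\subset K$ such that:
\begin{itemize}
\item[(i)] Every critical point of $f$ is a global minimizer or a strict saddle.
\item[(ii)] Every point of $\Sigma$ is a strict saddle.
\item[(iii)] Every run started in $\mathcal X$ stays in $K$ and satisfies $|x_n(k)-x_\ell(k)|\to0$ for all $n,\ell$. The set of limit points of each agent is exactly $\Sigma$.
\end{itemize}
\end{theorem}

Together the theorems give an equivalence. Consider the statement: \emph{for all analytic objectives and all balls $K$ satisfying \eqref{eq:small}, almost no run stays in $K$ and accumulates at a strict saddle.} With $c_0$ from Theorem \ref{thm:pos}, this statement is true if and only if $\tau>1/(m+1)$. In that range, if every critical point is a local minimizer or a strict saddle, almost every run that stays in $K$ converges to a local minimizer.

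The order is easily found for the standard schemes.

\begin{proposition}\label{prop:m}
Let Assumption \ref{a:net} hold, and suppose that $V_k\equiv I$ or $V_k\equiv W_k$.
\begin{itemize}
\item[(i)] If $W_k\equiv W$, then $m=\infty$ when $W$ is symmetric and $m=1$ otherwise.
\item[(ii)] If $N=3$ and the pairs $\{1,2\}$, $\{2,3\}$, $\{3,1\}$ average their states in turn, then $m=1$.
\item[(iii)] If $W_{l-k}=W_k^T$ for some $l$ and all $k$, then $m\ge2$.
\item[(iv)] Federated averaging with $B\ge2$ local steps has $m=2$.
\end{itemize}
\end{proposition}

Thus, with step size $1/\sqrt k$, cycling through the three links of a triangle can lead to saddles, whereas sweeping back and forth through the same links restores the guarantee. For federated averaging the exact threshold is $1/3$.

The objectives in Theorem \ref{thm:neg} are specially constructed and have symmetries. Some degeneracy is unavoidable, since by Theorem \ref{thm:pos}(ii) no single saddle can attract an open set of such runs. We make no claim that the attraction survives additive gradient noise.

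Section \ref{sec:not} collects notation and background. Sections \ref{sec:conv} and \ref{sec:null} prove the two parts of Theorem \ref{thm:pos}. Section \ref{sec:neg} proves Theorem \ref{thm:neg}, Section \ref{sec:m} proves Proposition \ref{prop:m}, and Section \ref{sec:end} lists some open questions.

\section{Notation}\label{sec:not}
A state $x$ is an $N\times d$ matrix with rows $x_n$, and $|\cdot|$ is the Euclidean norm. A vector in $\R^d$ is identified with the state all of whose rows equal it. We write $\bar x$ for the mean of the rows and $x^\perp=x-\bar x$. With $h(x)=\sum_nf_n(x_n)$, the recursion \eqref{eq:dgd} reads
\[
x(k+1)=W_kx(k)-\alpha_kV_k\nabla h(x(k)).
\]
Put $\delta_k:=\alpha_k/(k+1)$, so that $0\le\alpha_k-\alpha_{k+1}\le\delta_k$. The letters $c,C$ denote positive constants that may change from line to line.

By Assumption \ref{a:net}, for $\rho<1$ close to $1$ the series $\|\xi\|_k:=\sum_{l\ge0}\rho^{-l}|W_{k+l-1}\cdots W_k\xi|$ converges whenever $\bar\xi=0$. (An empty product is the identity.) These norms satisfy
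\begin{equation}\label{eq:norm}
|\xi|\le\|\xi\|_k\le C|\xi|,\qquad \|W_k\xi\|_{k+1}\le\rho\|\xi\|_k,
\end{equation}
with constants depending only on the network.

The same assumption shows that the kernel of $\psi\mapsto(\psi_{k+1}-W_k\psi_k)_k$, acting on periodic functions, consists of the constants. This map is therefore a bijection of $\{\av\psi=0\}$ onto itself, and so $G$ is well defined. Since $G1=0$ and $\av{G\varphi}=0$, adding a constant to either argument of $\Omega$ does not change its value. On $\R^d$-valued functions, $G$ and $\av\cdot$ act coordinatewise and $\Omega$ is summed over the coordinates.

\subsection{Definable Functions and Perturbed Gradient Curves}
\emph{Definable} means definable in the o-minimal structure $\R_{\mathrm{an},\exp}$. This class contains real powers and restrictions of analytic functions to compact balls and boxes, and it is closed under first-order definitions. We use three standard facts \cite{vdD,vdDM}.
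\begin{itemize}
\item[(D1)] A definable family of nonempty sets has a definable selection.
\item[(D2)] A definable function of $t$ is $C^1$ and monotone for large $t$. If it is bounded, its derivative is therefore integrable at infinity.
\item[(D3)] Given finitely many definable sets and functions in the $(t,c)$-plane, for large $t$ the plane is cut by finitely many disjoint definable $C^1$ graphs $c=c_j(t)$ into open bands, such that each set is a union of bands and graphs and each function is $C^1$ on the bands in its domain.
\end{itemize}
Call a function of $t$ \emph{negligible} if it is nonnegative, definable and integrable at infinity.

\begin{lemma}\label{lem:tame}
Let $K$ be a closed ball, let $E(\theta,t)$ be definable and $C^1$ on a definable open set containing $K\times[t_0,\infty)$, and let $\sigma_0$ be negligible. A locally Lipschitz curve $\theta:[t_0,\infty)\to K$ has finite length if, for almost every $t$,
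\[
|\dot\theta(t)+\nabla E(\theta(t),t)|\le\tfrac12|\nabla E(\theta(t),t)|+\sigma_0(t).
\]
\end{lemma}

Here $\nabla$ is the gradient in $\theta$. The lemma is a time-dependent form of Kurdyka's theorem \cite{Kur}. It serves only as a tool, and the appendix proves it using the curves of least gradient from \cite{Kur,DK}.

\section{Convergence to Critical Points}\label{sec:conv}
Both theorems rest on a reduction of \eqref{eq:dgd} to a recursion in $\R^d$, of Lyapunov--Schmidt type. We freeze the step size and compute the constant force $Y$ that would hold the agents on a periodic orbit centered at $\theta$.

Fix a closed ball $K$. For $\theta$ within distance $2$ of $K$ and $|\alpha|$ small, the equation
\begin{equation}\label{eq:X}
X=\theta-\alpha\,G\nabla h(X)
\end{equation}
for an $\R^d$-valued function $X(n,k)$ is a contraction near the constant $\theta$. Here $\nabla h(X)(n,k)=\nabla f_n(X(n,k))$. The solution $X(\theta,\alpha)$ is analytic by the implicit function theorem. Define
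\[
p:=\nabla h(X),\qquad Y(\theta,\alpha):=\av p,\qquad
\Phi(\theta,\alpha):=\av{f_n(X(n,k))}+\frac\alpha2\av{p\cdot Gp}.
\]
Then $\Phi(\cdot,0)=f$, and \eqref{eq:G} gives
\begin{equation}\label{eq:orbit}
W_kX_k-\alpha V_k\nabla h(X_k)=X_{k+1}-\alpha Y.
\end{equation}
The first lemma explains the definition of the order.

\begin{lemma}\label{lem:field}
If $m<\infty$, then $Y=\nabla\Phi+\alpha^mR$ with $R(\theta,\alpha)$ analytic. If $m=\infty$, then $Y=\nabla\Phi$.
\end{lemma}
\begin{proof}
Let a prime denote the derivative in $\theta$ along $b\in\R^d$. Since $X'=b-\alpha Gp'$,
\[
\Phi'=\av{p\cdot(b-\alpha Gp')}+\frac\alpha2\av{p'\cdot Gp}+\frac\alpha2\av{p\cdot Gp'}
=Y\cdot b-\frac\alpha2\,\Omega(p,p').
\]
Write $p=\sum_j\alpha^jp^{(j)}(\theta)$. Expanding $p=\nabla f_n(\theta-\alpha Gp)$ gives $p^{(0)}=\nabla f_n(\theta)$ and, for $j\ge1$,
\[
p^{(j)}=\sum_{r\ge1}\frac{(-1)^r}{r!}\sum_{j_1+\cdots+j_r=j-r}\nabla^{r+1}f_n(\theta)\big[Gp^{(j_1)},\ldots,Gp^{(j_r)}\big].
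\]
By induction, each coordinate of $p^{(j)}(\theta)$ lies in the span of the patterns of degree $j$. This span does not depend on $\theta$, so it also contains the coordinates of the derivative of $p^{(j)}$. Hence the coefficient of $\alpha^l$ in $\alpha\Omega(p,p')$ vanishes for every $l<m$.
\end{proof}

The second lemma shows that runs follow $-Y$. Apart from the summable term $\delta_k$, the error is proportional to $Y$ itself, which is what allows us to see terms of arbitrarily high order. For use in Section \ref{sec:neg} we permit a disturbance.

\begin{lemma}\label{lem:track}
There are $k_0$ and $C$ with the following property. Suppose that $x(k)$ stays in $K$ and
\begin{equation}\label{eq:pert}
x(k+1)=W_kx(k)-\alpha_kV_k\nabla h(x(k))+r_k,\qquad |r_k|\le\delta_k.
\end{equation}
Then there are points $\theta_k$, $k\ge k_0$, within distance $1$ of $K$, such that $|x(k)-\theta_k|\le C\alpha_k$ and
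\begin{equation}\label{eq:track}
|\theta_{k+1}-\theta_k+\alpha_kY_k|\le C(\alpha_k^2|Y_k|+\delta_k),\qquad Y_k:=Y(\theta_k,\alpha_k).
\end{equation}
\end{lemma}
\begin{proof}
All estimates are uniform over such sequences. The map $\theta\mapsto\bar X_k(\theta,\alpha_k)$ is $O(\alpha_k)$-close to the identity in $C^1$. For large $k$ we can therefore define $\theta_k$ by $\bar X_k(\theta_k,\alpha_k)=\bar x(k)$. Put
\[
e_k:=x(k)-X_k(\theta_k,\alpha_k),\qquad s_k:=\theta_{k+1}-\theta_k,\qquad \mu_k:=\alpha_k^2|Y_k|+\delta_k,
\]
so that $\bar e_k=0$. We compute $x(k+1)-X_{k+1}(\theta_k,\alpha_k)$ in two ways, first from these definitions and \eqref{eq:X}, and then from \eqref{eq:orbit} and \eqref{eq:pert}. The result is
\[
s_k+e_{k+1}+O(\alpha_k|s_k|+\delta_k)=-\alpha_kY_k+W_ke_k+O(\alpha_k|e_k|+\delta_k).
\]
Taking the mean and the mean-zero part gives
\begin{align}
s_k&=-\alpha_kY_k+O(\mu_k+\alpha_k|e_k|),\label{eq:s}\\
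\|e_{k+1}\|_{k+1}&\le(\rho+o(1))\|e_k\|_k+C_1\mu_k.\nonumber
\end{align}
Since $|Y_{k+1}-Y_k|\le C(|s_k|+\delta_k)$, we also have $\mu_{k+1}\ge(1-o(1))\mu_k-o(1)\|e_k\|_k$. Fix $\rho'\in(\rho,1)$ and let $C_2=2C_1/(1-\rho')$. For large $k$,
\[
\|e_{k+1}\|_{k+1}-C_2\mu_{k+1}\le\rho'\big(\|e_k\|_k-C_2\mu_k\big).
\]
Thus $|e_k|\le C_2\mu_k+C(\rho')^k\le C\mu_k$. Both claims now follow from \eqref{eq:X} and \eqref{eq:s}.
\end{proof}

\begin{proof}[Proof (Theorem \ref{thm:pos}(i))]
Apply Lemma \ref{lem:track} with a ball in which the run stays. Let $\alpha(t)=a(t+1)^{-\tau}$ and $E(\theta,t)=\alpha(t)\Phi(\theta,\alpha(t))$. For large $t$ this function is definable. By Lemma \ref{lem:field} and the hypothesis $\tau>1/(m+1)$, there is $\nu>0$ such that
\[
|\theta_{k+1}-\theta_k+\nabla E(\theta_k,k)|\le C\alpha_k|\nabla E(\theta_k,k)|+Ck^{-1-\nu}.
\]
Let $\theta(t)$ interpolate the $\theta_k$ linearly. For $t\in[k,k+1]$,
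\[
|\nabla E(\theta(t),t)-\nabla E(\theta_k,k)|\le C(\alpha_k|\theta_{k+1}-\theta_k|+\delta_k).
\]
Since $\alpha_k\to0$, the curve satisfies the hypothesis of Lemma \ref{lem:tame} for large $t$. Hence $\theta_k$ has a limit $\theta^\star$, and $x_n(k)\to\theta^\star$ for all $n$. Finally, $\bar x(k+1)-\bar x(k)=-\alpha_k(\nabla f(\theta^\star)+o(1))$ and $\sum_k\alpha_k=\infty$, so $\nabla f(\theta^\star)=0$.
\end{proof}

\section{Nonconvergence to Individual Saddle Points}\label{sec:null}
Theorem \ref{thm:pos}(ii) follows from the usual cone and covering arguments; compare \cite{PP,MB}. The update maps may be singular, as they are in federated averaging, so we work on slices parallel to the consensus subspace.

\begin{proof}[Proof (Theorem \ref{thm:pos}(ii))]
Fix a state $x^0$. We show that the run from $x^0+\theta$ stays in $K$ and converges to a strict saddle only for a null set of $\theta\in\R^d$. The case $x^0=0$ is the claim about common starting points. The other claim follows by Fubini's theorem, since the set in question is Borel.

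\medskip\noindent 1. (\textit{Compare Two Runs}) Consider two distinct runs from this slice that stay in $K$. Their difference satisfies $\Delta(k+1)=W_k\Delta(k)-\alpha_kV_kH_k\Delta(k)$, where $H_k$ acts on row $n$ by an average of $\nabla^2f_n$ over a segment in $K$. Let $b_k$ and $\xi_k$ be the mean and mean-zero parts of $\Delta(k)$, so that $\xi_0=0$. As long as $\|\xi_k\|_k\le|b_k|$, \eqref{eq:small} and \eqref{eq:norm} give
\[
|b_{k+1}-b_k|\le\epsilon_k|b_k|,\qquad \|\xi_{k+1}\|_{k+1}\le\rho\|\xi_k\|_k+\epsilon_k|b_k|,
\]
where $\epsilon_k=Cc_0(k+1)^{-\tau}$ and $C$ depends only on the network. Choose $c_0$ so that $\epsilon_0\le(1-\rho)/2$. The ratio $\beta_k=\|\xi_k\|_k/|b_k|$ obeys $\beta_{k+1}\le(\rho\beta_k+\epsilon_k)/(1-\epsilon_k)$. It therefore never exceeds $1$, and it tends to $0$ uniformly over pairs of runs. Moreover, $|b_k|\ge2^{-k}|b_0|$.

\medskip\noindent 2. (\textit{Use the Unstable Cone}) Let $\theta^\star$ be a strict saddle, let $H=\nabla^2f(\theta^\star)$, and let $-\lambda$ be its negative eigenvalue closest to $0$. Split $b=b^u+b^s$ along the negative and nonnegative eigenspaces. By Step 1 there are an open ball $U\ni\theta^\star$ and a time $k_U$ such that, if both runs lie in $U$ at a time $k\ge k_U$, then $\alpha_k\|H\|\le1$ and
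\[
|b_{k+1}-(I-\alpha_kH)b_k|\le\tfrac\lambda8\alpha_k|b_k|.
\]
If also $|b_k^u|>|b_k^s|$, then
\[
|b^u_{k+1}|\ge(1+\tfrac34\lambda\alpha_k)|b_k^u|,\qquad |b^s_{k+1}|\le(1+\tfrac14\lambda\alpha_k)|b_k^u|.
\]
The strict inequality thus persists, and $|b_k^u|$ grows without bound unless one run leaves $U$. So any two runs that lie in $U$ from a time $l\ge k_U$ onward satisfy $|b_l^u|\le|b_l^s|$.

\medskip\noindent 3. (\textit{Cover}) The means $\bar x(l)$ of such runs consequently lie on a Lipschitz graph of positive codimension. By Step 1, $\theta$ is a Lipschitz function of $\bar x(l)$, so the corresponding $\theta$ form a null set. Countably many balls $U$ cover all strict saddles. We take the union over these balls and over $l$.
\end{proof}

\section{Convergence to a Circle of Saddle Points}\label{sec:neg}
Throughout this section $\tau\le1/(m+1)$. In particular, $m<\infty$ and $\tau\le1/2$.

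\subsection{Objectives That Produce Rotation}
We first turn a pair of patterns with $\Omega\ne0$ into objectives on $\R^{m+3}$. Write
\[
\theta=(u,v,\zeta_1,\zeta_2,y_3,\ldots,y_{m+1}).
\]
Let the circle group rotate $(u,v)$ and $(\zeta_1,\zeta_2)$ simultaneously. Its generator is $J\theta=(-v,u,-\zeta_2,\zeta_1,0,\ldots,0)$. Let $\Sigma_0$ be the orbit of $\theta^0=(1,0,\ldots,0)$. We call the coordinates other than $u,v$ \emph{auxiliary}.

\begin{lemma}\label{lem:rot}
There are coercive, rotation-invariant polynomials $g_1,\ldots,g_N$, with average $g$, such that:
\begin{itemize}
\item[(i)] For each fixed $(u,v)$, the only critical point of $g$ in the auxiliary coordinates is $0$. It is a nondegenerate minimum, with value $\frac14(u^2+v^2-1)^2$.
\item[(ii)] The field $Y$ of these objectives satisfies $Y(\theta^0,\alpha)\cdot J\theta^0=-\omega\alpha^m+O(\alpha^{m+1})$ for some $\omega>0$.
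\end{itemize}
\end{lemma}
\begin{proof}
1. (\textit{Encode the Patterns}) Choose patterns $\varphi_1,\varphi_2$ of degrees $j_1\le j_2$ with $j_1+j_2+1=m$ and $\Omega(\varphi_1,\varphi_2)\ne0$. Their recursive construction is described by two rooted trees with $m+1$ vertices in all. Number the vertices so that the roots are $1$ and $2$, and write $l\to i$ if $l$ is a child of $i$. Vertex $i$ carries a function $c_i(n)$ and a pattern
\[
\varphi_i=c_i\prod_{l\to i}G\varphi_l\qquad\text{of degree}\qquad j_i=\sum_{l\to i}(j_l+1).
\]
We may assume that $c_i$ has mean zero whenever $i$ has no children, because $G$ and $\Omega$ ignore constants.

Define the invariants $y_1=u\zeta_1+v\zeta_2$ and $y_2=u\zeta_2-v\zeta_1$, and let $y=(y_1,\ldots,y_{m+1})$. Set
\begin{align*}
Q_n(y)&=\sum_{i=1}^{m+1}c_i(n)\,y_i\prod_{l\to i}y_l+M\big((1+|y|^2)^m-1\big),\\
g_n(\theta)&=\tfrac14(u^2+v^2-1)^2+\tfrac12(\zeta_1^2+\zeta_2^2)+Q_n(y).
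\end{align*}
The monomials in the sum have degree at most $m$, so $Q_n$ and $g_n$ are coercive. The average $Q$ of the $Q_n$ has no constant or linear terms. For large $M$ we thus have $y\cdot\nabla Q(y)\ge|y|^2$ for all $y$. For fixed $(u,v)$, the vector $y$ is linear in the auxiliary coordinates. The derivative of $g$ under dilation of these coordinates is therefore at least $\zeta_1^2+\zeta_2^2+|y|^2$. This proves (i).

\medskip\noindent 2. (\textit{Find the Orders of Vanishing}) In the rest of the proof, $u,v,\zeta_i,y_i$ denote the coordinates of $X(\theta^0,\alpha)$, which are functions of $(n,k)$. We claim that
\begin{equation}\label{eq:ord}
u-1=O(\alpha^{j_1+2}),\quad v=O(\alpha^{j_2+2}),\quad \zeta_i=O(\alpha^{j_i+1})\ \ (i\le2),\quad y_i=O(\alpha^{j_i+1})\ \ (i\ge3).
\end{equation}
Picard iteration for \eqref{eq:X}, started at $\theta^0$, gains one power of $\alpha$ at each step. So it suffices to show that one iteration preserves \eqref{eq:ord}.

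Assume \eqref{eq:ord}. Then $y_i=O(\alpha^{j_i+1})$ for the roots as well. Let $\pi_i=\partial Q_n/\partial y_i$. Apart from the term coming from vertex $i$, every term of $\pi_i$ contains as a factor either $y_i$ or the variable of the parent of $i$. Hence
\begin{equation}\label{eq:pi}
\pi_i=c_i\prod_{l\to i}y_l+O(\alpha^{j_i+1})=O(\alpha^{j_i}).
\end{equation}
We have $\partial_{y_i}g_n=\pi_i$ for $i\ge3$. Using $j_1\le j_2$, the remaining derivatives are
\begin{align*}
\partial_{\zeta_1}g_n&=\zeta_1+u\pi_1-v\pi_2=\pi_1+O(\alpha^{j_1+1}),\\
\partial_{\zeta_2}g_n&=\zeta_2+v\pi_1+u\pi_2=\pi_2+O(\alpha^{j_2+1}),\\
\partial_ug_n&=(u^2+v^2-1)u+\zeta_1\pi_1+\zeta_2\pi_2=O(\alpha^{j_1+1}),\\
\partial_vg_n&=(u^2+v^2-1)v+\zeta_2\pi_1-\zeta_1\pi_2=\zeta_2\pi_1-\zeta_1\pi_2+O(\alpha^{m+1}).
\end{align*}
The last line is $O(\alpha^{j_2+1})$. Applying $-\alpha G$ gives back \eqref{eq:ord}, which proves the claim.

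\medskip\noindent 3. (\textit{Compute the Leading Term}) By \eqref{eq:X}, \eqref{eq:pi} and induction from the leaves, $\pi_i=(-\alpha)^{j_i}\varphi_i+O(\alpha^{j_i+1})$. The associated coordinate, $\zeta_i$ for a root and $y_i$ otherwise, equals $(-\alpha)^{j_i+1}G\varphi_i+O(\alpha^{j_i+2})$. Therefore
\[
Y(\theta^0,\alpha)\cdot J\theta^0=\av{\partial_vg_n}=(-\alpha)^m\,\Omega(\varphi_1,\varphi_2)+O(\alpha^{m+1}).
\]
Changing the sign of $c_1$ if necessary gives (ii).
\end{proof}

\subsection{Proof of Theorem \ref{thm:neg}}
Multiplying all objectives by a positive constant has the same effect on \eqref{eq:dgd} and \eqref{eq:small} as multiplying $a$ by it. We may therefore take $a\le1$ as small as we wish.

In Steps 1--3 the objectives are the $g_n$, and $K_0$ is the closed ball of radius $2$ about the origin. A \emph{disturbed run} is a solution of \eqref{eq:pert} with $|x(0)-\theta^0|\le a$ and $|r_k|\le a\delta_k$. All estimates are uniform over disturbed runs.

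\medskip\noindent 1. (\textit{Stay Near the Circle}) By uniqueness in \eqref{eq:X}, $\Phi(\cdot,\alpha)$ is rotation invariant and $Y(\cdot,\alpha)$ is equivariant. By Lemma \ref{lem:rot}(i), $\Sigma_0$ is a circle of minima of $\Phi(\cdot,0)=g$ with positive definite normal Hessian. The implicit function theorem on the slice $v=0$ gives a circle $\Sigma_\alpha$ of the same kind for $\Phi(\cdot,\alpha)$, depending smoothly on $\alpha$. Expand $\nabla\Phi$ at the nearest point of $\Sigma_\alpha$. For $\theta$ in a fixed neighborhood $T$ of $\Sigma_0$ and small $\alpha,s\ge0$, this gives
\begin{equation}\label{eq:contr}
|\nabla\Phi(\theta,\alpha)|\le C\dist(\theta,\Sigma_\alpha),\qquad
\dist(\theta-s\nabla\Phi(\theta,\alpha),\Sigma_\alpha)\le(1-cs)\dist(\theta,\Sigma_\alpha).
\end{equation}

While the agents lie in $K_0$, we have $\|x^\perp(k+1)\|_{k+1}\le\rho\|x^\perp(k)\|_k+Ca$, and so $|x^\perp|\le Ca$. While also $\bar x(k)\in T$, it follows that
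\[
\dist(\bar x(k+1),\Sigma_0)\le(1-c\alpha_k)\dist(\bar x(k),\Sigma_0)+Ca\alpha_k.
\]
These constants do not depend on $a$. For small $a$, induction shows that all agents remain within $Ca$ of $\Sigma_0$, and hence in a compact subset of the interior of $T\cap K_0$. Fix such an $a$, small enough that also $a(\|\nabla^2g_n\|+1)\le c_0$ on the ball of radius $3$. From now on constants may depend on $a$.

\medskip\noindent 2. (\textit{Rotate}) Since $\tau(m+1)\le1$, we have
\begin{equation}\label{eq:slow}
\frac1{k+1}\le C\alpha_k^{m+1},\qquad \delta_k\le C\alpha_k^{m+2}.
\end{equation}
Take $\theta_k$ from Lemma \ref{lem:track}, and let $d_k=\dist(\theta_k,\Sigma_{\alpha_k})$. Lemma \ref{lem:field} and \eqref{eq:contr} give $|Y_k|\le C(d_k+\alpha_k^m)$. By \eqref{eq:track}, \eqref{eq:contr} and \eqref{eq:slow}, for large $k$,
\[
d_{k+1}\le(1-c\alpha_k)d_k+C\alpha_k^{m+1}.
\]
Because $(\alpha_k/\alpha_{k+1})^m=1+o(\alpha_k)$, the ratio $d_k/\alpha_k^m$ is bounded. Hence
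\[
Y_k=O(\alpha_k^m),\qquad \dist(\theta_k,\Sigma_0)=O(\alpha_k),\qquad
\theta_{k+1}-\theta_k=-\alpha_kY_k+O(\alpha_k^{m+2}).
\]
By invariance, $\nabla\Phi\cdot J\theta=0$. Lemmas \ref{lem:field} and \ref{lem:rot}(ii) then give $Y_k\cdot J\theta_k=-\omega\alpha_k^m+O(\alpha_k^{m+1})$. The gradient of the polar angle of $(u,v)$ equals $J\theta$ on $\Sigma_0$. So the angle $\phi_k$ of $\theta_k$, lifted to $\R$, satisfies
\begin{equation}\label{eq:angle}
\phi_{k+1}-\phi_k=\omega\alpha_k^{m+1}(1+O(\alpha_k)).
\end{equation}
These increments tend to zero and have infinite sum. Thus the agents reach consensus, and each has limit set $\Sigma_0$.

\medskip\noindent 3. (\textit{Bound the Time Spent on Each Side}) Let $\chi_l^\pm=1$ if $\pm u_n(l)\ge1/2$ for all agents $n$, and $\chi_l^\pm=0$ otherwise. We claim that there is $\kappa>0$ such that, for both signs and all large $k$,
\begin{equation}\label{eq:occ}
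\sum_{l<k}\alpha_l\chi_l^\pm\ge\kappa\sum_{l<k}\alpha_l.
\end{equation}
By \eqref{eq:slow} and \eqref{eq:angle}, we can fix $A\ge3$ such that, for large $k$, the angle advances by some $\Theta\ge4\pi$ during the window $k/A\le l<k$. Let $\gamma$ be the largest increment in this window. The smallest is at least $\gamma/(4A)$, so $\Theta\ge k\gamma/(8A)$.

The arc $\{\pm\cos\phi\ge2/3\}$ has length between $3/2$ and $2$. It is crossed completely at least $\Theta/(8\pi)$ times, and each crossing takes at least $1/\gamma$ steps. At least $k/(64\pi A)$ indices of the window therefore lie in the arc, and $\chi_l^\pm=1$ at each of them when $k$ is large. Since $\alpha_l\ge\alpha_k$ and $\sum_{l<k}\alpha_l\le Ck\alpha_k$, \eqref{eq:occ} follows.

\medskip\noindent 4. (\textit{Turn the Circle into Saddles}) Choose an integer $q\ge1$ with $\kappa(3/2)^{2q}\ge4$. Add two coordinates $z_+,z_-$ and define
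\begin{equation}\label{eq:ex}
f_n=g_n+\eta\sum_\pm\Big(\tfrac12b_\pm(u)z_\pm^2+\tfrac14z_\pm^4\Big),\qquad b_\pm(u)=(1\pm u)^{2q}-2.
\end{equation}
These polynomials on $\R^{m+5}$ are coercive because $b_\pm\ge-2$. Fix $\eta>0$ so small that \eqref{eq:small} holds on the ball $K$ of radius $3$. Every point of $\Sigma=\Sigma_0\times\{0\}$ is critical for $f$. Since $\min(b_+,b_-)\le-1$ on $[-1,1]$, the Hessian there has an eigenvalue at most $-\eta$. This proves (ii).

For (i), consider a critical point with positive semidefinite Hessian. Its auxiliary coordinates vanish by Lemma \ref{lem:rot}(i). The conditions $z_\pm(b_\pm+z_\pm^2)=0$ and $b_\pm+3z_\pm^2\ge0$ give $z_\pm^2=\max(-b_\pm,0)$.

Suppose that $u^2+v^2\ne1$. The first- and second-order conditions in $v$ force $v=0$ and $|u|>1$. Then $(u^2-1)u$ and both $b_\pm'(u)$ have the sign of $u$, so $\partial_uf\ne0$, a contradiction. Hence $u^2+v^2=1$, and
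\begin{equation}\label{eq:du}
\partial_uf=\eta q\,[P(1+u)-P(1-u)],\qquad P(s):=s^{2q-1}\max(2-s^{2q},0).
\end{equation}
Note that $sP(s)=\max(1-(s^{2q}-1)^2,0)$. For $0<u<1$, convexity gives $(1+u)^{2q}-1\ge1-(1-u)^{2q}>0$. Thus $(1+u)P(1+u)\le(1-u)P(1-u)$. Since $P(1-u)>0$, the expression \eqref{eq:du} is negative. By symmetry, only $u\in\{0,\pm1\}$ remain.

If $u=0$, follow the smooth curve through the point on which $u^2+v^2=1$, $z_\pm^2=-b_\pm(u)$ and the auxiliary coordinates vanish. Along it $df/du$ is given by \eqref{eq:du}, so $d^2f/du^2=2\eta qP'(1)=-2\eta q<0$ at the point. This is again a contradiction.

We are left with the four points $u=\pm1$, $v=0$, $z_\pm=0$, $z_\mp^2=2$, at each of which $f=-\eta$. A global minimizer exists and must be among them, so all four are global minimizers. This proves (i).

\medskip\noindent 5. (\textit{Show That the Saddles Attract}) Consider a run for \eqref{eq:ex} started near the common point $(\theta^0,0,0)$. Let $z(k)$ collect the last two coordinates of all agents. The first $m+3$ coordinates obey the recursion for the $g_n$, with a disturbance of size at most $C\alpha_k|z(k)|^2$ while they lie in $K_0$. Hence there is $c_1\in(0,1]$ with the following property. If
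\begin{equation}\label{eq:boot}
|z(l)|^2\le\frac{c_1}{l+1}\qquad\text{for all }l<k,
\end{equation}
then up to time $k$ these coordinates agree with a disturbed run, namely the one obtained by switching off the disturbance from time $k$ on. Steps 1--3 apply to that run.

Assume \eqref{eq:boot}, fix a sign, and let $w(l)\in\R^N$ list the agents' values of $z_\pm$. For $l<k$,
\[
w(l+1)=W_lw(l)-\eta\alpha_lV_lD_lw(l),\qquad D_l=\operatorname{diag}\big(b_\pm(u_n(l))+w_n(l)^2\big).
\]
The matrices $D_l$ are uniformly bounded, and the mean $\bar D_l$ of their diagonal entries is at least $(3/2)^{2q}\chi_l^\pm-2$. For large $l$,
\begin{align*}
|\bar w(l+1)|&\le(1-\eta\alpha_l\bar D_l)|\bar w(l)|+C_3\eta\alpha_l\|w^\perp(l)\|_l,\\
\|w^\perp(l+1)\|_{l+1}&\le(\rho+C_3\eta\alpha_l)\|w^\perp(l)\|_l+C_3\eta\alpha_l|\bar w(l)|.
\end{align*}
Put $Z_l=|\bar w(l)|+\|w^\perp(l)\|_l/C_3$. Since $\rho<1$, beyond a fixed time we have
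\[
Z_{l+1}\le\exp\big(-\eta\alpha_l(\bar D_l-1)\big)Z_l.
\]
The steps before that time multiply $Z$ by at most a constant. By \eqref{eq:occ} and the choice of $q$,
\[
\sum_{l<k}\alpha_l(\bar D_l-1)\ge\sum_{l<k}\alpha_l-C.
\]
Consequently,
\[
|z(k)|\le C|z(0)|\exp\Big(-\eta\sum_{l<k}\alpha_l\Big),
\]
with $C$ independent of $k$ and of the run. The right side decays faster than every power of $k$. If $|z(0)|$ is small enough, this extends \eqref{eq:boot} to $l=k$, so \eqref{eq:boot} holds for all $k$ by induction. Then $z(k)\to0$ and the run stays in $K$. Together with Step 2, this proves (iii) for all initial states in a neighborhood of $(\theta^0,0,0)$ in $\R^{Nd}$.

\medskip\noindent 6. (\textit{Rescale}) Let $\hat\theta=(\theta^0,0,0)$, and replace $f_n$ by $\lambda^2f_n(\hat\theta+\cdot/\lambda)$. A sequence $x(k)$ is a run for the new objectives exactly when $\hat\theta+x(k)/\lambda$ is a run for the old ones. Hessians at corresponding points are equal. For large $\lambda$, the neighborhood from Step 5 corresponds to a set containing $\mathcal X$. Transforming $K$ and $\Sigma$ in the same way completes the proof.\hfill$\square$

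\section{Computing the Order}\label{sec:m}
\begin{proof}[Proof (Proposition \ref{prop:m})]
Let $c$ be a pattern of degree $0$ with mean zero. By \eqref{eq:G}, $(Gc)_k=\sum_{j\ge j_0}W_{k-1}\cdots W_{k-j}\,c$, where $j_0=0$ if $V_k\equiv I$ and $j_0=1$ if $V_k\equiv W_k$. Hence $m=1$ if and only if the operator
\[
\Gamma:=\frac1B\sum_{k=0}^{B-1}\sum_{j\ge1}W_{k-1}\cdots W_{k-j}
\]
on $\ones^\perp$ is not symmetric.

(i) Take $B=1$. Then $\Gamma=(I-W)^{-1}-I$, which is symmetric exactly when $W$ is. Every pattern is a function of the agent alone, so if $m\ne1$ then $m=\infty$.

(ii) On the plane $\ones^\perp$ we have $W_k=e_ke_k^T$, where $e_0,e_1,e_2$ are the unit vectors along $(1,1,-2)$, $(-2,1,1)$, $(1,-2,1)$. Here $e_{k+1}=Se_k$ for a rotation $S$ by $2\pi/3$. Thus
\[
W_{k-1}\cdots W_{k-j}=(-S/2)^{j-1}e_{k-j}e_{k-j}^T.
\]
The average of $e_ke_k^T$ is $I/2$, so $\Gamma=(2I+S)^{-1}$, which is not symmetric.

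(iii) The transpose of $W_{k-1}\cdots W_{k-j}$ is $W_{l-k+j}\cdots W_{l-k+1}$. Transposition therefore permutes the terms of $\Gamma$.

(iv) Part (iii) gives $m\ge2$. Averaging takes place at the step $k=B-1$. If every $\varphi_k$ has mean zero, then $(G\varphi)_k=\sum_{l=0}^{k-1}\varphi_l$ for $0\le k<B$. Take $c\ne0$ with mean zero. The pattern $Gc=(kc)_k$ has degree $1$, and
\[
\Omega(c,Gc)=\frac{|c|^2}{NB}\sum_{k=0}^{B-1}\Big(\frac{k(k-1)}2-k^2\Big)<0.
\]
Hence $m=2$.
\end{proof}

\section{Conclusion}\label{sec:end}
On a periodic doubly stochastic network of order $m$, DGD with exact gradients and small power-law steps avoids strict saddles for all analytic objectives exactly when $\tau>1/(m+1)$. Below this threshold, convergence to an individual strict saddle remains exceptional, yet a circle of strict saddles can attract an open set. We do not know which orders other than $1$, $2$ and $\infty$ occur. Aperiodic and random networks, noisy gradients, and the decaying consensus weights of \cite{SMPK} are not covered by our results.

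\section*{Appendix}
Here we prove Lemma \ref{lem:tame}. All statements are meant for sufficiently large $t$. We need one preliminary estimate.

\begin{lemma}\label{lem:dt}
Let $H(y,t)$ be definable and $C^1$ on a definable open set, and let $S$ be a definable subset on which $y$ and $H$ are bounded. There is a negligible $\sigma$ such that $|\partial_tH|\le\sigma(t)(1+|\nabla_yH|)$ on $S$. If $H=0$ and $\nabla_yH\ne0$ on $S$, the term $1$ may be omitted.
\end{lemma}
\begin{proof}
Let $\sigma(t)$ be the supremum of $|\partial_tH|/(1+|\nabla_yH|)$ over the slice of $S$ at time $t$, truncated at $1$ and set to $0$ if the slice is empty. By (D2), $\sigma$ is eventually zero or eventually positive. In the latter case, (D1) gives a definable curve $(y(t),t)\in S$ on which the ratio is at least $\sigma(t)/2$. By the chain rule,
\[
\tfrac12\sigma(t)\le\Big|\frac d{dt}H(y(t),t)\Big|+|\dot y(t)|.
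\]
The right side is integrable by (D2). So $\sigma$ is negligible and tends to $0$, and the truncation is eventually inactive. For the last claim use the ratio $|\partial_tH|/|\nabla_yH|$, which is at most $|\dot y|$ along any $C^1$ curve in $S$.
\end{proof}

\begin{proof}[Proof (Lemma \ref{lem:tame})]
1. (\textit{Desingularize}) Let $D=\{(t,c):c\in E(K,t)\}$. By (D1), choose definably a point $\vartheta(t,c)$ that minimizes $|\nabla E(\cdot,t)|$ on $\{\theta\in K:E(\theta,t)=c\}$. By (D3), divide $D$ into graphs and bands such that, on each band, $\vartheta$ is $C^1$ and each coordinate of $\partial_c\vartheta$ has constant sign.

On a band, let $\psi$ be the sum of the coordinates of $\vartheta$ multiplied by these signs. Then $\psi$ is bounded and $\partial_c\psi\ge|\partial_c\vartheta|$. Differentiating $E(\vartheta(t,c),t)=c$ in $c$ and using minimality gives
\begin{equation}\label{eq:KL}
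\partial_c\psi(t,c)\,|\nabla E(\theta,t)|\ge1\qquad\text{whenever }\theta\in K,\ E(\theta,t)=c.
\end{equation}
Apply Lemma \ref{lem:dt} to $\psi(t,E(\theta,t))$ over each band. In view of \eqref{eq:KL}, we obtain a positive negligible $\sigma\ge\sigma_0$ with
\begin{equation}\label{eq:psit}
\big|\partial_t[\psi(t,E(\theta,t))]\big|\le\sigma\,\partial_c\psi\,|\nabla E|.
\end{equation}

\medskip\noindent 2. (\textit{Truncate}) Refine the bands so that $\partial_c\psi-1/\sigma$ has constant sign on each, and let $c_0<\cdots<c_L$ be the resulting graphs in $D$. Define
\[
\Psi(t,c)=\int_{c_0(t)}^c\min\{\partial_c\psi(t,c'),\,1/\sigma(t)\}\,dc'.
\]
This function is bounded, because $\psi$ is bounded and increasing in $c$ on each of finitely many bands. On each band $\Psi$ equals $\psi$ or $c/\sigma$, plus a definable function of $t$. So it is definable, and $C^1$ on the bands.

On a band we can write $\Psi=\chi(t,\psi)$, where $\chi$ is bounded, definable and $C^1$, and its derivative in the second variable lies in $[0,1]$. Lemma \ref{lem:dt} gives $|\partial_t\chi|\le\sigma_1$ with $\sigma_1$ negligible. By \eqref{eq:psit},
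\begin{equation}\label{eq:Psit}
\big|\partial_t[\Psi(t,E(\theta,t))]\big|\le\sigma_1+\sigma\,\partial_c\Psi\,|\nabla E|.
\end{equation}
In particular, both partial derivatives of $\Psi$ are bounded on each band over bounded time intervals. As $\Psi$ is continuous in $c$ and the graphs are $C^1$, $\Psi$ is locally Lipschitz on $D$.

\medskip\noindent 3. (\textit{Integrate}) Along the curve put $e(t)=E(\theta(t),t)$, $\gamma(t)=|\nabla E(\theta(t),t)|$ and $\Lambda(t)=\Psi(t,e(t))$. The function $\Lambda$ is bounded and locally Lipschitz. By hypothesis, $\nabla E\cdot\dot\theta\le-\gamma^2/2+\sigma\gamma$. At almost every time at which $(t,e(t))$ lies in a band, \eqref{eq:Psit} gives
\[
\dot\Lambda\le\sigma_1+\partial_c\Psi\,(2\sigma\gamma-\gamma^2/2).
\]
If $\gamma>8\sigma$, then $\gamma\,\partial_c\Psi\ge1$ by \eqref{eq:KL}, and so $\dot\Lambda\le\sigma_1-\gamma/4$. If $\gamma\le8\sigma$, then $\partial_c\Psi\le1/\sigma$ gives $\dot\Lambda\le\sigma_1+18\sigma-\gamma/4$.

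At almost every time at which $e=c_j$, we have $\dot e=\dot c_j$ and $\dot\Lambda=\frac d{dt}\Psi(t,c_j(t))$. The latter is integrable by (D2). Apply the last part of Lemma \ref{lem:dt} to $E-c_j$. If $\gamma\ne0$ at such a time, it yields
\[
\gamma^2/2-\sigma\gamma\le\partial_tE-\dot c_j\le\sigma_2\gamma
\]
with $\sigma_2$ negligible. Hence $\gamma\le2(\sigma+\sigma_2)$.

In all cases $\dot\Lambda+\gamma/4$ is bounded above by an integrable function. Since $\Lambda$ is bounded, $\gamma$ is integrable, and so is $|\dot\theta|\le\frac32\gamma+\sigma_0$.
\end{proof}

\end{document}
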